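# What Does a Fair Demand Model Maximize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller can obtain fair prices by constraining its demand estimate and leaving the price optimizer alone. Elmachtoub, Kim, and Tan (2026) showed that the outcome then depends on the prices in the training data. We ask what happens when those are the pipeline's own past prices. We allow any number of groups with linear demand, any level of price or demand parity, and any Tweedie loss from least squares to gamma. If admissible margins vary by less than a factor of two, prices converge almost surely to the unique maximizer of an explicit objective.

Under perfect price parity, the training loss selects a member of the Atkinson family of welfare functions. Least squares maximizes the sum of *squared* group profits, Poisson loss maximizes their sum, and gamma loss maximizes their product. With $k$ groups and Tweedie index $\rho$, the worst-case fraction of the best fair profit that the seller retains is $\Theta(k^{-|1-\rho|/2})$. We also rank fair estimation against fair optimization in the long run, and show that the choice of loss can decide whether price parity raises or lowers social welfare.

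## 1. Introduction

Pricing systems are refitted as new sales arrive, so much of their training data comes from prices they set themselves. Each fit requires a loss function. Standard regression software offers squared, Poisson, Tweedie, and gamma losses, and the choice is usually treated as a statistical matter. For a correctly specified model this is reasonable, because all of these losses recover the same demand curve.

A fairness constraint changes the situation. Elmachtoub, Kim, and Tan (2026), henceforth EKT, introduced *Fair-Estimate-then-Optimize* (FEO), which fits the best demand model among those whose profit-maximizing prices are fair. They compared it with *Estimate-then-Fair-Optimize* (EFO), which constrains the prices directly. For two groups, squared loss, and small fairness levels, they found that the ranking turns on an index of the historical prices.

Under retraining, that index is produced by the pipeline itself. Moreover, a binding constraint excludes the true model, so the effect of the loss need not disappear with more data. *Do the prices of a retrained fair demand model settle? If they do, what objective do they maximize?*

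We obtain four results.

1. Prices converge almost surely, for any number of groups and any level of price or demand parity. The limit uniquely maximizes an explicit objective over the fair prices (Proposition 1). Under perfect price parity, Tweedie index $\rho$ yields the Atkinson objective with inequality aversion $\rho-1$ (Corollary 1).
2. Under Poisson loss, consumers prefer FEO for partial price parity and EFO for demand parity, whatever the market sizes. Under least squares, the first ranking can reverse even when market sizes are equal (Proposition 2).
3. Under perfect price parity, the worst-case ratio of FEO profit to EFO profit is $\Theta(k^{-|1-\rho|/2})$. Consumer surplus and social welfare can fall at the same rate (Proposition 3).
4. If true demand is nonlinear, every interior limit under perfect price parity is still a stationary point of the Atkinson objective (Proposition 4).

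### 1.1. Related Literature

**Fairness in pricing.** The parity criteria come from Cohen, Elmachtoub, and Lei (2022). Cohen, Miao, and Wang (2025) and Chen et al. (2021) design learning policies that enforce fairness in the pricing decisions. The closest work is EKT, whose Propositions 2 and 5 treat a single least-squares fit. To our knowledge, neither the retraining of FEO nor its dependence on the loss has been characterized.

**Learning from one's own decisions.** Vanishing price experiments are a standard device (den Boer and Zwart 2014, Keskin and Zeevi 2014). Misspecification can be harmless (Besbes and Zeevi 2015), but it can also cause downward spirals (Cooper et al. 2006) or cycles (Nyarko 1991). General notions of a steady state include Berk–Nash equilibrium (Esponda and Pouzo 2016) and performative stability (Perdomo et al. 2020). Esponda, Pouzo, and Yamamoto (2019) analyze the dynamics with finitely many actions.

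These steady-state notions do not identify our limit. Once experiments vanish, *every* fair price vector is self-confirming, since some fair model fits mean demand exactly at those prices and recommends them again. Selection occurs at the scale of the vanishing price variance. Our proof compares the upper and lower limits of the process, an idea used in misspecified learning by Heidhues, Kőszegi, and Strack (2018).

**Losses as implicit weights.** Least-squares, Poisson, and gamma estimators are known to weight observations differently (Santos Silva and Tenreyro 2006). Poisson estimation is also known to behave well under aggregation (Breinlich, Novy, and Santos Silva 2021), which anticipates the case $\rho=1$ of Corollary 1. Hu and Chen (2019) interpret loss minimization in classification as welfare maximization. The family of objectives that emerges here is that of Atkinson (1970), studied in operations by Bertsimas, Farias, and Trichakis (2012).

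## 2. Modeling Framework

We take the model with unknown market sizes from Section 4.1 of EKT, allow $k\ge2$ groups and a family of losses, and run it repeatedly.

### 2.1. Demand Model

The unit cost is $c\ge0$. Group $g\in\{1,\dots,k\}$ has mean demand and profit

$$D_g(p)=\beta_g(\theta_g-p),\qquad \pi_g(p)=(p-c)D_g(p),$$

where $\beta_g>0$ and $\theta_g$ are unknown. Its market size is $a_g=\beta_g\theta_g$, and its monopoly price is $p_g^*=(\theta_g+c)/2$. Profit, consumer surplus, and social welfare are

$$\mathcal R=\sum_g\pi_g(p_g),\qquad \mathcal S=\tfrac12\sum_g\beta_g(\theta_g-p_g)^2,\qquad \mathcal W=\mathcal R+\mathcal S.$$

In period $t$ the seller posts prices $p_{g,t}$ and observes sales $d_{g,t}$. Sales are nonnegative and uniformly bounded. Given the past and the current prices, their mean is $D_g(p_{g,t})$.

### 2.2. Pricing Pipeline

**Estimation stage.** We write a fitted demand line as $s(2q-c-p)$, where $s>0$ and $q$ lies in an admissible range $P=[\underline p,\bar p]$. Fix $\rho\in[0,2]$. Predicting $\mu$ when sales are $d$ incurs the loss

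$$\ell_\rho(d,\mu)=\int_1^\mu\frac{z-d}{z^\rho}\,dz .$$

This is the Tweedie loss, or negative quasi-likelihood for variance function $\mu^\rho$ (Wedderburn 1974). The values $\rho=0,1,2$ give least squares, Poisson loss, and gamma loss. With $\mathbb E_t$ denoting the average over periods $n<t$, let

$$G_{g,t}(q)=\min_{s>0}\ \mathbb E_t\,\ell_\rho\big(d_{g,n},\,s(2q-c-p_{g,n})\big).$$

**Optimization stage.** The optimizer maximizes $(p-c)\,s(2q-c-p)$ and therefore recommends the price $q$.

### 2.3. Fairness Criteria

Set $\kappa_g=1$ for *price parity* and $\kappa_g=\theta_g$ for *demand parity*. Since $D_g(p)/a_g=1-p/\theta_g$, both criteria limit the spread of $p_g/\kappa_g$. Define

$$r_g=p_g^*/\kappa_g,\qquad r_-=\min_g r_g,\qquad r_+=\max_g r_g,\qquad \Delta_0=r_+-r_-.$$

We assume $\Delta_0>0$, as otherwise the monopoly prices are already fair. At fairness level $\alpha\in(0,1]$, put $\Delta=(1-\alpha)\Delta_0$ and

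$$\mathcal F(\alpha)=\Big\{p\in P^k:\ \max_g p_g/\kappa_g-\min_g p_g/\kappa_g\le\Delta\Big\}.$$

**Assumption 1.** *The range satisfies $c<\underline p$ and $\bar p-c<2(\underline p-c)$. For every $g$, $[\kappa_gr_-,\kappa_gr_+]\subset(\underline p,\bar p)$.*

The factor of two is exactly the condition that every candidate line predicts positive demand throughout $P$. The second requirement keeps the endpoints of $P$ from binding. Under price parity, it says only that the monopoly prices are interior.

### 2.4. Retrained FEO vs. EFO

In period $t$, the seller first computes an unconstrained fit $q^0_{g,t}\in\arg\min_P G_{g,t}$. Substituting this fit for the truth in Section 2.3 gives $\hat\kappa_{g,t}$, $\Delta_t$, and $\mathcal F_t(\alpha)$. Retrained FEO then sets

$$q_t\in\arg\min_{q\in\mathcal F_t(\alpha)}\sum_gG_{g,t}(q_g),\qquad p_{g,t}=q_{g,t}+\hat\kappa_{g,t}\,\sigma_t\,\xi_t. \tag{1}$$

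Here $\xi_t$ is a uniform random sign independent of the past, and $\sigma_t=\sigma t^{-\gamma}$ with $0<\gamma<1/6$. All groups share the experiment, so it leaves the estimated parity gap unchanged. We take $\sigma>0$ small enough that posted prices stay in a compact interval $\bar P\subset(c,\,2\underline p-c)$.

Ties are broken by any measurable rule. If a fit is undefined or $\mathcal F_t(\alpha)$ is empty, the seller perturbs an arbitrary $q_t\in P^k$, using $\hat\kappa_{g,t}=1$ if necessary. Almost surely this happens only finitely often.

The unconstrained fit is consistent for every $\rho$ (Lemma 2). We therefore take the long-run EFO benchmark to be $p^{\rm EFO}=\arg\max_{\mathcal F(\alpha)}\mathcal R$.

## 3. Theoretical Analysis

We first identify the limit of (1) and then compare it with EFO. Appendix A contains the proofs.

### 3.1. Long-Run Prices

The estimation problem in (1) is nonconvex and depends on the entire price history. Its long-run behavior nevertheless has a static description.

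**Proposition 1.** *Suppose Assumption 1 holds. Under either parity criterion, for every $\alpha\in(0,1]$ and $\rho\in[0,2]$, the prices in (1) converge almost surely to the unique solution $p^{\rm FEO}$ of*

$$\max_{p\in\mathcal F(\alpha)}\ \sum_g\int_{\underline p}^{p_g}\omega_g(z)\,\pi_g'(z)\,dz,\qquad\text{where}\quad \omega_g(z)=\frac{\kappa_g^2\,D_g(z)^{1-\rho}}{(z-c)^3}. \tag{2}$$

EFO solves the same problem with $\omega_g\equiv1$. The FEO limit does not depend on the early data, the noise distribution, $\sigma$, or $\gamma$.

For intuition, once prices settle, each fitted line must match the observed level of sales. The estimator can then meet the constraint only by rotating the lines about their current points. A group receives more weight when rotating its line is costly, or when a rotation moves its price only slightly. The factor $\kappa_g^2$ reflects the size of that group's experiments.

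**Corollary 1.** *Under Assumption 1 and perfect price parity ($\alpha=1$), the common price converges almost surely to the unique maximizer on $P$ of*

$$A_\rho(p)=\sum_g\frac{\pi_g(p)^{2-\rho}}{2-\rho}\quad(\rho<2),\qquad A_2(p)=\sum_g\log\pi_g(p).$$

| Training loss | Objective maximized | Equivalently, margin times the |
|---|---|---|
| Least squares | $\sum_g\pi_g^2$ | root mean square of group demands |
| Poisson | $\sum_g\pi_g$ | arithmetic mean of group demands |
| Gamma | $\prod_g\pi_g$ | geometric mean of group demands |

The function $A_\rho$ is the Atkinson objective applied to group profits, with inequality aversion $\rho-1$. Under least squares this aversion is negative, so the pipeline gives extra influence to the groups that already buy the most. Under gamma loss it maximizes the Nash product, which is insensitive to the scale of each group's demand.

### 3.2. Consumer Surplus and Social Welfare

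Write $p\prec p'$ if $p_g\le p'_g$ for all $g$ and $p\ne p'$. In that case $p$ gives strictly higher consumer surplus and social welfare.

**Proposition 2.** *Suppose Assumption 1 holds.*

1. *Consider price parity.*
   - *(a) If $\rho=1$, then $p^{\rm FEO}\prec p^{\rm EFO}$ for every $\alpha\in(0,1)$, and the two coincide at $\alpha=1$.*
   - *(b) If market sizes are equal, then $p^{\rm FEO}$ is strictly $\prec$-decreasing in $\rho$ for every $\alpha$. In particular, $p^{\rm EFO}\prec p^{\rm FEO}$ when $\alpha=1$ and $\rho<1$.*
2. *Consider demand parity. If $\rho=1$ or market sizes are equal, then $p^{\rm EFO}\prec p^{\rm FEO}$ for every $\alpha\in(0,1]$.*

Corollary 2 of EKT favors FEO for price parity and EFO for demand parity. It assumes two groups, equal known market sizes, balanced data, and small $\alpha$. With Poisson loss, the same ranking holds in the long run for any number of groups, any market sizes, and every $\alpha\in(0,1)$. With least squares and equal market sizes, its price-parity half is reversed at $\alpha=1$.

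### 3.3. Profit

The next result determines how much the choice of loss can cost.

**Proposition 3.** *Consider perfect price parity. Every instance satisfying Assumption 1 has*

$$\mathcal R^{\rm FEO}\ \ge\ \tfrac1{28}\,k^{-|1-\rho|/2}\,\mathcal R^{\rm EFO}.$$

*Conversely, for every $k\ge2$ and $\rho\in[0,2]$, there is such an instance in which the FEO-to-EFO ratios of profit, consumer surplus, and social welfare are all at most $Ck^{-|1-\rho|/2}$. The constant $C$ is absolute.*

The two sides of $\rho=1$ fail in different ways. Least squares can price for one large, high-value group while nearly excluding many small groups that together form most of the market. Gamma loss can price for many tiny, high-value groups while nearly excluding one large group. In both cases every customer pays the same price, so an audit of price gaps detects nothing.

## 4. Extensions

### 4.1. Nonlinear Demand

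Suppose the seller keeps fitting lines although true demand is curved.

**Proposition 4.** *Let $P$ satisfy the first sentence of Assumption 1, and let each $D_g$ be positive and continuously differentiable on $\bar P$. Run (1) under perfect price parity. Almost surely, if the common price converges to some $p\in(\underline p,\bar p)$, then $A_\rho'(p)=0$.*

This result identifies the possible interior limits. Unlike Proposition 1, it does not assert convergence.

### 4.2. Rawlsian Fairness

Replace the parity constraint by a fixed price cap $\tilde p\in P$, and take $\hat\kappa_{g,t}=1$. The estimation problem then separates across groups, and Lemma 2(c) gives $q_{g,t}\to\min\{p_g^*,\tilde p\}$ for every $\rho$. The agreement between FEO and EFO that EKT found for price caps therefore survives both retraining and a change of loss.

## 5. Numerical Example

We use the demand parameters from Figure 2 of EKT: $D_1(p)=1-0.08p$, $D_2(p)=1-0.05p$, and $c=2$. Assumption 1 holds for price parity with $P=[7.2,11.1]$. By Corollary 1, the limiting margin $x=p-2$ at $\alpha=1$ solves

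- $178x^2-3366x+15156=0$ under least squares,
- $13x=87$ under Poisson loss, and
- $4x^2-85.5x+378=0$ under gamma loss.

| Pipeline | Price | $\mathcal R$ | $\mathcal S$ | $\mathcal W$ |
|---|---|---|---|---|
| No fairness | 7.25 and 11.00 | 6.255 | 3.128 | 9.383 |
| FEO, least squares | 9.39 | 5.758 | 3.199 | 8.957 |
| FEO, Poisson (equal to EFO) | 8.69 | 5.822 | 3.777 | 9.599 |
| FEO, gamma | 8.25 | 5.796 | 4.177 | 9.974 |

The same parity requirement lowers welfare under least squares and raises it under the other two losses. Both alternatives improve on least squares for the seller and for each customer group.

## 6. Conclusion

A retrained fair demand model maximizes an objective that appears in neither stage of the pipeline. Under a parity constraint, the training loss determines how much each group's profit counts. A rule that mandates fair estimation therefore leaves a distributional choice to whoever selects the loss.

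Our convergence proof uses linear demand, margins within a factor of two, and slowly vanishing experiments shared across groups. Convergence remains open for feature-based models and for markets in which a group can be priced out.

## Appendix A. Proofs

Implicit constants may depend on the instance and the sample path, but not on $t$ or $q$. Put

$$e_t=\sqrt{\log(t+1)/t},\qquad \eta_t=e_t/\sigma_t^2 .$$

Since $0<\gamma<1/6$, we have $\eta_t=o(\sigma_t)$, $\mathbb E_t\eta_n^2=O(\eta_t^2)$, and $\mathbb E_t\sigma_n^2=O(\sigma_t^2)$.

For a positive, finitely supported random variable $\varphi$, define

$$M_j=\mathbb E\,\varphi^{j-\rho},\qquad K[\varphi]=M_1^{1-\rho}M_2^{\rho-2}\,(M_0M_2-M_1^2).$$

Write $h=1/\varphi$. A tilde denotes expectation with density $\varphi^{2-\rho}/M_2$, so that $\tilde{\mathbb E}h^j=M_{2-j}/M_2$. Note that $K[\kappa\varphi]=K[\varphi]/\kappa$ for $\kappa>0$.

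**Lemma 1.**

*(a) For variables with values in a fixed compact subset of $(0,\infty)$, $K[\varphi]\asymp\operatorname{Var}\varphi$. The ratio $K[\varphi]/\operatorname{Var}\varphi$ tends to $x^{-3}$ as the range of $\varphi$ shrinks to a point $x$. If $\|\varphi_t-\psi_t\|_2=o(\sqrt{\operatorname{Var}\psi_t})$, then $K[\varphi_t]/K[\psi_t]\to1$.*

*(b) Let $w$ be nonconstant with values in $[L,U]$, and let $H(z)=K[z-w]$ for $z>U$. Then*

$$-\frac{H'(z)}{H(z)}\le\frac3{z-U},\qquad\text{and}\qquad -\frac{H'(z)}{H(z)}\ge\frac3{z-L}\quad\text{if } z\ge2U-L. \tag{3}$$

*Proof.* (a) If $\varphi'$ is an independent copy of $\varphi$, then

$$M_0M_2-M_1^2=\tfrac12\big\|(\varphi-\varphi')(\varphi\varphi')^{-\rho/2}\big\|_2^2 .$$

This gives the first two claims. The expression inside the norm is Lipschitz on compact sets. Replacing $\psi_t$ by $\varphi_t$ thus changes the norm, and each $M_j$, by $O(\|\varphi_t-\psi_t\|_2)$. This gives the third claim.

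(b) Let $b=\tilde{\mathbb E}h$, $V=\widetilde{\operatorname{Var}}\,h$, $h_-=1/(z-L)$, and $h_+=1/(z-U)$. From $M_j'=(j-\rho)M_{j-1}$ we obtain

$$-\frac{(M_0M_2-M_1^2)'}{M_0M_2-M_1^2}=\rho\,\frac{\widetilde{\operatorname{Cov}}(h^2,h)}{V}=\rho(b+h_*),\qquad h_*=\frac{\tilde{\mathbb E}[(h-b)^2h]}{V}\in[h_-,h_+].$$

Also $M_1/M_2=b$ and $M_0/M_1=b+V/b$. Hence

$$-H'/H=\rho h_*+(3-\rho)b-(1-\rho)^2\,V/b\ \le\ 3h_+ .$$

If $z\ge2U-L$, then $h_+\le2h_-$, so $V\le(h_+-b)(b-h_-)\le b(b-h_-)$. Since $(1-\rho)^2\le1\le3-\rho$, it follows that $-H'/H\ge3h_-$. ∎

**Lemma 2.** *The following statements hold almost surely for large $t$.*

*(a) $\operatorname{Var}_t(p_{g,n})\gtrsim\sigma_t^2$. Likewise, $\operatorname{Var}_t(f_n+\sigma_n\xi_n)\gtrsim\sigma_t^2$ for any given bounded predictable sequence $f$.*

*(b) Let $\varphi=2q-c-p_{g,n}$ under $\mathbb E_t$, let $D=D_g(p_{g,n})$, and let $m_g=\mathbb E_t[p_{g,n}\varphi^{1-\rho}]/M_1$. Uniformly in $q\in P$,*

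$$G_{g,t}'(q)=-2\big(\tilde{\mathbb E}[Dh]\big)^{1-\rho}M_2\,\widetilde{\operatorname{Cov}}(Dh,h)+O(e_t), \tag{4}$$

$$G_{g,t}'(q)=-2\,\pi_g'(q)\,D_g(m_g)^{1-\rho}K[\varphi]+O(e_t). \tag{5}$$

*(c) For some constant $C$, the derivative $G_{g,t}'(q)$ has the sign of $q-p_g^*$ whenever $|q-p_g^*|\ge C\eta_t$. The unconstrained fit is consistent, with $\hat\kappa_{g,t}=\kappa_g+O(\eta_t)$ and $\Delta_t=\Delta+O(\eta_t)$.*

*Part (a) and equation (4) do not require linear demand.*

*Proof.* By Azuma's inequality and the Borel–Cantelli lemma, averages of bounded martingale differences are almost surely $O(e_t)$.

(a) We have $\operatorname{Cov}_t(p_{g,n},\xi_n)=\mathbb E_t[\hat\kappa_{g,n}\sigma_n]+O(e_t)\gtrsim\sigma_t$. Apply the Cauchy–Schwarz inequality. The second claim has the same proof.

(b) Differentiating the loss shows that the unique optimal slope is $s=\mathbb E_t[d\varphi^{1-\rho}]/M_2$, and that

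$$G_{g,t}'(q)=2s^{1-\rho}\big(sM_1-\mathbb E_t[d\varphi^{-\rho}]\big).$$

For $j=0,1$, we have $\mathbb E_t[(d-D)\varphi^{j-\rho}]=O(e_t)$ uniformly in $q$. To see this, apply Azuma's inequality on a grid of $t$ points in $P$, take a union bound, and use the uniform Lipschitz bound in $q$. Thus $s$ is eventually bounded away from zero, and replacing $d$ by $D$ gives (4).

For linear demand, $D=\beta_g\varphi+\pi_g'(q)$. Therefore

$$\widetilde{\operatorname{Cov}}(Dh,h)=\pi_g'(q)\,\frac{M_0M_2-M_1^2}{M_2^2},\qquad \tilde{\mathbb E}[Dh]=D_g(m_g)\frac{M_1}{M_2},$$

which gives (5).

(c) Combine (5), part (a), and Lemma 1(a) with $\pi_g'(q)=2\beta_g(p_g^*-q)$. This proves the sign claim, and hence $q^0_{g,t}=p_g^*+O(\eta_t)$. The fitted slope is $\beta_g+\pi_g'(q^0_{g,t})\tilde{\mathbb E}h+O(e_t)$, which tends to $\beta_g$. ∎

In particular, $(\hat\kappa_{g,t}r_-)_g\in\mathcal F_t(\alpha)$ for large $t$, so (1) is eventually well defined. The next inequality will rule out persistent oscillation under price parity.

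**Lemma 3.** *If $\Delta\ge0$, $0<r<L<U<r'-\Delta$, and $r'\le2r$, then*

$$\frac{U-r}{L-r}\cdot\frac{r'-\Delta-L}{r'-\Delta-U}\ >\ \frac{2r-L}{2r-U}\cdot\frac{2r'-\Delta-L}{2r'-\Delta-U}\cdot\left[\frac{(2U-L)(2L-U+\Delta)}{(2U-L+\Delta)(2L-U)}\right]^3 .$$

*Proof.* Rescale so that $r=1$, and put $y=3x-L-U$. After taking logarithms, the claim is the integral over $x\in[L,U]$ of

$$\frac1{x-1}-\frac1{2-x}+\frac1{r'-\Delta-x}-\frac1{2r'-\Delta-x}\ >\ \frac{9\Delta}{y(y+\Delta)} .$$

The left side decreases in $r'$, so we may take $r'=2$. Let $u=x-1>0$ and $z=2-\Delta-x>0$, so that $z+\Delta=1-u$. The left side equals

$$\frac1u+\frac{\Delta}{z(z+\Delta)}-\frac1{2+z}\ >\ \frac1u-\frac12+\frac{\Delta}{(1-u)^2}.$$

Since $y\ge2x-U>2u+\Delta$, the right side is at most $f(\Delta/u)/u$, where

$$f(\nu)=\frac{9\nu}{2(\nu+1)(\nu+2)}\le\min\Big\{\frac45,\ \frac12+\frac\nu3\Big\}\qquad(\nu\ge0).$$

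These two bounds follow from $8\nu^2-21\nu+16>0$ and $9\nu^2-14\nu+6>0$. Both quadratics have negative discriminant.

If $u\le2/5$, then $1/u-1/2\ge4/(5u)$, and the first bound suffices. If $2/5<u<1$, then $1/u-1/2\ge1/(2u)$ and $\Delta/(1-u)^2\ge\Delta/(3u^2)$, and the second bound suffices. ∎

### Proof of Proposition 1

Let $Y_g(x)$ be the projection of $r_g$ onto $[x,x+\Delta]$. Put $y_{g,t}=q_{g,t}/\hat\kappa_{g,t}$ and $x_t=\min_gy_{g,t}$.

**Step 1: The recommendations form a band.** By Lemma 2(c), for some constant $C'$, group $g$'s loss strictly decreases in $y_g$ below $r_g-C'\eta_t$ and strictly increases above $r_g+C'\eta_t$.

Project every $y_{g,t}$ onto $[r_--C'\eta_t,\ r_++C'\eta_t]$. For large $t$, this preserves feasibility by Assumption 1, and it strictly reduces the loss if any coordinate moves. Hence all $y_{g,t}$ already lie in this interval, and $q_t$ is interior to $P^k$.

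The parity constraint binds. Otherwise every $G'_{g,t}(q_{g,t})$ would vanish, and the spread would be $\Delta_0+o(1)>\Delta_t$. Each $y_{g,t}$ minimizes its own group's loss on $[x_t,x_t+\Delta_t]$. Consequently,

$$r_--O(\eta_t)\le x_t\le r_+-\Delta+O(\eta_t),\qquad y_{g,t}=Y_g(x_t)+O(\eta_t). \tag{6}$$

A small common shift of all $y_{g,t}$ is feasible in either direction, so

$$\sum_g\hat\kappa_{g,t}\,G'_{g,t}(q_{g,t})=0. \tag{7}$$

**Step 2: Rescaling the first-order condition.** Let $L=\liminf x_t$ and $U=\limsup x_t$, so that $r_-\le L\le U\le r_+-\Delta$. Define the disjoint nonempty sets

$$I=\{g: r_g<L\text{ or }r_g=r_-\},\qquad J=\{g: r_g>U+\Delta\text{ or }r_g=r_+\}.$$

Put $\delta_g=0$ on $I$ and $\delta_g=\Delta$ on $J$. Let $w_n=x_n+\sigma_n\xi_n$ and $v_t=\operatorname{Var}_t(w_n)$. By Lemma 2(a), $v_t\gtrsim\sigma_t^2$.

By (6), every group satisfies $p_{g,n}=\kappa_gY_g(w_n)+O(\sigma_n)$. Since $Y_g$ is 1-Lipschitz, $\operatorname{Var}_t(p_{g,n})=O(v_t)$. For $g\in I\cup J$, equation (6) gives the sharper estimate

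$$p_{g,n}=\kappa_g(w_n+\delta_g)+O(\eta_n). \tag{8}$$

With $\varphi_g$ and $m_g$ evaluated at $q=q_{g,t}$, define

$$\lambda_{g,t}=\hat\kappa_{g,t}\,\kappa_g\beta_g\,D_g(m_g)^{1-\rho}K[\varphi_g]/v_t .$$

By Lemma 1(a), these weights are bounded. By (8), they are bounded away from zero on $I\cup J$. Substituting (5) into (7) and dividing by $v_t$ gives

$$\sum_g\lambda_{g,t}\big(r_g-Y_g(x_t)\big)\to0. \tag{9}$$

Fix a small $\varepsilon>0$. Let $w_n^\varepsilon$ be the projection of $w_n$ onto $[L-\varepsilon,U+\varepsilon]$, and let $H_t(z)=K[z-w_n^\varepsilon]$ under $\mathbb E_t$. The projection changes only finitely many terms. For $g\in I\cup J$, the $L^2$ distance between $\varphi_g$ and $\kappa_g(2x_t+\delta_g-c/\kappa_g-w_n^\varepsilon)$ is therefore $O(\eta_t+t^{-1/2})=o(\sqrt{v_t})$. Lemma 1(a) yields

$$\lambda_{g,t}=(1+o(1))\,\kappa_g\beta_g\,D_g(m_g)^{1-\rho}\,H_t(2x_t+\delta_g-c/\kappa_g)/v_t\qquad(g\in I\cup J). \tag{10}$$

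The quantity $m_g$ averages past prices with weights bounded above and away from zero. By (8), all limit points of $m_g/\kappa_g-\delta_g$ lie in $[L,U]$.

**Step 3: The band converges.** Suppose $L<U$. Choose subsequences along which $(x_t,\lambda_t)$ converges to $(U,\lambda^U)$ and to $(L,\lambda^L)$. Every $g\notin I\cup J$ satisfies $r_g-Y_g(U)\le0\le r_g-Y_g(L)$. Thus (9) implies

$$\sum_{i\in I}\lambda_i^U(U-r_i)\le\sum_{j\in J}\lambda_j^U(r_j-\Delta-U),\qquad \sum_{j\in J}\lambda_j^L(r_j-\Delta-L)\le\sum_{i\in I}\lambda_i^L(L-r_i).$$

All terms on the left sides are positive. Multiply the two inequalities and compare the resulting double sums term by term. Some pair $(i,j)\in I\times J$ must satisfy $r_i<L$, $U<r_j-\Delta$, and

$$\frac{U-r_i}{L-r_i}\cdot\frac{r_j-\Delta-L}{r_j-\Delta-U}\ \le\ \frac{\lambda_j^U/\lambda_i^U}{\lambda_j^L/\lambda_i^L}. \tag{11}$$

We bound the right side using (10). The factors $v_t$ and $\kappa_g\beta_g$ cancel. Let $\tau_g=\theta_g/\kappa_g$. Since $|1-\rho|\le1$, the demand factors contribute at most

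$$\frac{\tau_i-L}{\tau_i-U}\cdot\frac{\tau_j-\Delta-L}{\tau_j-\Delta-U}. \tag{12}$$

For the factors $H_t$, we integrate (3), pass to the limit along each subsequence, and let $\varepsilon\downarrow0$. The conditions on $z$ in (3) hold strictly wherever we use them, so they also hold for small $\varepsilon$.

*Price parity.* Measure all prices from $c$, so that $c=0$ and $\tau_g=2r_g$. The relevant factor in $\lambda_j/\lambda_i$ is $H_t(2x_t+\Delta)/H_t(2x_t)$. In the limit it is

$$\text{at most }\Big(\frac{2U-L}{2U-L+\Delta}\Big)^3\text{ at }U,\qquad\text{at least }\Big(\frac{2L-U}{2L-U+\Delta}\Big)^3\text{ at }L.$$

The first bound uses $2U>2U-L$, and the second uses $2L>U$. Assumption 1 gives $r_j<2r_i$, so (11) and (12) contradict Lemma 3.

*Demand parity.* Here $\tau_g=1$ and $c/\kappa_g=2r_g-1\in(0,1)$. We first show that

$$3\Delta_0<1-r_+. \tag{13}$$

Let $T=\theta_{\max}/\theta_{\min}=(2r_+-1)/(2r_--1)$. Then $T-1\ge2\Delta_0$, so $(T-1)r_+\ge\Delta_0$. Assumption 1 gives $\theta_{\max}r_+-c<2(\theta_{\min}r_--c)$. Dividing by $\theta_{\min}$ yields

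$$(1-r_+)+(T-1)r_+<2(1-r_+-\Delta_0),$$

and (13) follows.

The relevant factor in $\lambda_j/\lambda_i$ is now $H_t(z)/H_t(z+B)$, where $z=2x_t+\Delta+1-2r_j$ and $B=2(r_j-r_i)-\Delta>0$. In the limit it is

$$\text{at most }\Big(1+\frac{B}{U+\Delta+1-2r_j}\Big)^3\text{ at }U,\qquad\text{at least }\Big(1+\frac{B}{L+\Delta+1-2r_j}\Big)^3\text{ at }L.$$

The second bound applies because (13) gives

$$L+\Delta+1-2r_j\ge1-r_+-\Delta_0>2(U-L).$$

The factors $H_t$ therefore contribute at most one to (11). On the other hand, $L-r_i<1-U$ by (13), and $r_j<1$. Hence each factor on the left of (11) strictly exceeds the corresponding factor in (12), a contradiction.

Thus $L=U$ under both criteria.

**Step 4: Identifying the limit.** Write $x=\lim x_t$. Letting $\varepsilon\downarrow0$ in (10) and using Lemma 1(a), we obtain

$$\lambda_{g,t}\to\kappa_g^2\beta_g\,\omega_g(\kappa_gY_g(x))\qquad(g\in I\cup J).$$

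All other groups have $Y_g(x)=r_g$. By (9), $x$ is a zero of

$$\Phi(x)=\sum_g\kappa_g\,\omega_g(\kappa_gY_g(x))\,\pi_g'(\kappa_gY_g(x)).$$

This function has only one zero in $[r_-,r_+-\Delta]$. Indeed, suppose $L<U$ were two zeros, and define $I$ and $J$ as before. At each $x\in\{L,U\}$, the weights $\kappa_g^2\beta_g\omega_g(\kappa_gY_g(x))$ make the sum in (9) exactly zero. On $I\cup J$ they have the form (10), with $m_g=\kappa_g(x+\delta_g)$ and with $(z-x)^{-3}$ in place of $H_t(z)/v_t$. This function satisfies (3), so Step 3 again gives a contradiction.

Finally, (2) has a maximizer by compactness. Its $g$th summand strictly increases below $p_g^*$ and strictly decreases above it. The argument of Step 1, now without error terms, shows that every maximizer equals $(\kappa_gY_g(x))_g$ for a zero $x\in[r_-,r_+-\Delta]$ of $\Phi$. The maximizer is therefore unique and equals $\lim q_t$. Posted prices have the same limit because $\sigma_t\to0$. ∎

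Since $\Phi(r_-)>0>\Phi(r_+-\Delta)$, the function $\Phi$ is positive to the left of its zero and negative to the right. We use this fact below.

### Proof of Corollary 1

Here $\kappa_g=1$ and $Y_g(x)=x$. Hence $\Phi(x)=(x-c)^{\rho-4}A_\rho'(x)$. The derivative $A_\rho'$ is also positive on $[\underline p,r_-]$ and negative on $[r_+,\bar p]$. It therefore changes sign exactly once on $P$, at the limiting price. ∎

### Proof of Proposition 2

By the argument of Step 1, EFO also chooses prices $\kappa_gY_g(x)$. Its band is located at the zero of $\sum_g\kappa_g\pi_g'(\kappa_gY_g(x))$, which is strictly decreasing on $[r_-,r_+-\Delta]$.

Let $x$ be the zero of $\Phi$. Call group $i$ *raised* if $r_i<x$, and group $j$ *lowered* if $r_j>x+\Delta$. Raised groups contribute negatively to $\Phi(x)$, lowered groups contribute positively, and all others contribute zero. Both kinds exist, since $\Delta<\Delta_0$ and $\Phi(x)=0$.

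If $\omega_i>\omega_j$ for every raised $i$ and lowered $j$, the unweighted sum is positive at $x$, and so $p^{\rm FEO}\prec p^{\rm EFO}$. If all these inequalities are reversed, so is the conclusion.

*Part 1(a).* The weights are $\omega_i=(x-c)^{-3}$ and $\omega_j=(x+\Delta-c)^{-3}$. They satisfy $\omega_i>\omega_j$ if $\alpha<1$, and they are equal if $\alpha=1$.

*Part 1(b).* With common market size $a$, the monopoly demand $D_g(p_g^*)=a(1-c/\theta_g)/2$ is nondecreasing in $\theta_g$. Hence

$$D_i(x)<D_i(p_i^*)\le D_j(p_j^*)<D_j(x+\Delta).$$

Increasing $\rho$ to $\rho'$ multiplies each weight by $D_g^{\rho-\rho'}$, which is strictly larger for raised groups. This makes $\Phi(x)$ negative, so its zero moves to the left. The last assertion follows from part 1(a).

*Part 2.* At price $\theta_gy$, the weight is

$$\omega_g=\frac{a_g^{1-\rho}(1-y)^{1-\rho}}{\theta_g\,(y+1-2r_g)^3}.$$

The quantity $y+1-2r_g$ exceeds $1-y$ for raised groups and is less than $1-y$ for lowered groups. Thus

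$$\omega_i<\frac{a_i^{1-\rho}}{\theta_i(1-x)^{2+\rho}},\qquad \omega_j>\frac{a_j^{1-\rho}}{\theta_j(1-x-\Delta)^{2+\rho}}.$$

Since $r_i<r_j$, we have $\theta_i>\theta_j$. Under either hypothesis $a_i^{1-\rho}=a_j^{1-\rho}$, and so $\omega_i<\omega_j$. ∎

### Proof of Proposition 3

**Lower bound.** Normalize so that $c=0$, $r_-=1$, and $\sum_g\beta_g=1$. Then every $r_g<2$, and $\mathcal R^{\rm EFO}\le4$. Let $x\in[1,2)$ be the FEO price, and put

$$\delta=2-x,\qquad z_g=2r_g-x\in[\delta,3),\qquad Z=\sum_g\beta_gz_g\ge\delta.$$

We have $\mathcal R^{\rm FEO}=xZ\ge Z$, so it suffices to show that $Z\ge k^{-|1-\rho|/2}/7$. We may assume $Z\le1/4$. The equation $\Phi(x)=0$ reads

$$\sum_g\beta_g^{2-\rho}z_g^{1-\rho}(r_g-x)=0. \tag{14}$$

By Markov's inequality, the groups with $z_g\le2Z$ have total $\beta$-mass at least $1/2$. Each of them has $x-r_g=(x-z_g)/2\ge1/4$. The groups with $r_g>x$ have $z_g\ge1$, so their total $\beta$-mass is at most $Z$. Each of them has $r_g-x\le\delta$.

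If $\rho\ge1$, the negative terms of (14) have total magnitude at least $Z^{1-\rho}/16$, because $\beta_g^{2-\rho}\ge\beta_g$. By concavity, the positive terms sum to at most $\delta k^{\rho-1}Z^{2-\rho}$. Since $\delta\le Z$, this gives $Z^2\ge k^{1-\rho}/16$.

If $\rho\le1$, convexity shows that the negative terms have total magnitude at least $\delta^{1-\rho}k^{\rho-1}/16$. The positive terms sum to at most $3\delta Z^{2-\rho}$. Hence $Z^2\ge\delta^\rho Z^{2-\rho}\ge k^{\rho-1}/48$. Both cases give the required bound.

**Upper bound.** Let $c=0$, and now set $\delta=2(k-1)^{-|1-\rho|/2}$. If $\delta\ge1$, an instance with nearly identical groups has all three ratios at most $2\delta$. Suppose therefore that $\delta<1$.

Take a low segment with $r=1$ and total $\beta$-mass $1$, and a high segment with $r=2-\delta/2$ and total $\beta$-mass $\delta$. If $\rho<1$, split the low segment into $k-1$ equal groups. If $\rho>1$, split the high segment instead. Since $r_+<2r_-$, a range $P$ satisfying Assumption 1 exists.

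At $x=2-\delta$, the ratio of the positive part of the sum in (14) to the magnitude of its negative part is, in either case,

$$\frac{2^{-\rho}\delta^2(k-1)^{|1-\rho|}}{1-\delta}=\frac{2^{2-\rho}}{1-\delta}>1.$$

The FEO price thus exceeds $2-\delta$, and total sales are at most $3\delta$. All valuations are below $4$, so welfare, profit, and surplus are each at most $12\delta$.

The EFO price is the $\beta$-weighted mean of the $r_g$, which is at most $3/2$. EFO therefore leaves surplus at least $1/8$. It also earns profit at least $1$, since the price $1$ is feasible. All three ratios are at most $96\delta$, and $\delta\le2\sqrt2\,k^{-|1-\rho|/2}$. ∎

### Proof of Proposition 4

All groups share one recommendation $q_t$ and one price history, so they share $\varphi$, $h$, and $M_2$. On a path with $q_t\to p\in(\underline p,\bar p)$, we eventually have $\sum_gG'_{g,t}(q_t)=0$. Lemma 2(a) gives $M_2\widetilde{\operatorname{Var}}\,h\gtrsim\sigma_t^2$. Dividing (4) by this quantity and summing over groups yields

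$$\sum_g\big(\tilde{\mathbb E}[D_gh]\big)^{1-\rho}\ \frac{\widetilde{\operatorname{Cov}}(D_gh,h)}{\widetilde{\operatorname{Var}}\,h}\ \to\ 0 .$$

Since posted prices converge to $p$, we have $\tilde{\mathbb E}[D_gh]\to D_g(p)/(p-c)$.

The covariance ratio is a weighted average of difference quotients of the map $h\mapsto hD_g(2q_t-c-1/h)$. The pair of periods $(n,n')$ has weight proportional to $(h_n-h_{n'})^2(\varphi_n\varphi_{n'})^{2-\rho}$. For fixed $N$, the pairs with $\min\{n,n'\}\le N$ carry total weight $O(N/(t\sigma_t^2))$, which tends to zero.

The derivative of this map is $D_g+\varphi D_g'$. It is bounded, and it tends to $\pi_g'(p)$ as $q_t$ and the posted price tend to $p$. By the mean value theorem, the covariance ratio tends to $\pi_g'(p)$. Hence $\sum_gD_g(p)^{1-\rho}\pi_g'(p)=0$, which is equivalent to $A_\rho'(p)=0$. ∎
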